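\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\em Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{The worst-case consensus time of averager-copier-voter networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slowest possible consensus in the averager-copier-voter model of Xue and Roy is determined, for connected undirected graphs on which each agent puts half its weight on itself and divides the rest equally among its neighbors. With $m\ge1$ voters and $r=n-m$ other agents, the largest (spectral) consensus time has order $n^3+r^4\ln(2n/m)/\ln(2n/r)$. It is asymptotic to $\frac2\pi n^4\ln(n/m)$ when $m=o(n)$. The worst case is cubic if there are no averagers, but a single averager raises it to at least order $n^4$ when $m\le n/2$. Also, for any ergodic network matrix with a voter, turning an averager into a copier is shown never to increase the consensus time.
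\end{abstract}

\section{Introduction}

Averaging and voting are the two classical ways for networked agents to reach agreement, and their worst cases are well understood. With equal-neighbor weights on an undirected graph with $n$ vertices, the slowest averaging process takes time of order $n^3$ \cite{LO,OT}. So does the slowest voter model \cite{HP,KMS,OP}. On regular graphs, both orders drop to $n^2$.

Xue and Roy \cite{XR} introduced a hybrid model in which averaging, copying and voting agents share one network; see \cite{Sh1,Sh2} for convergence results on variants. They measured the consensus time $T$ through the subdominant eigenvalue of a second-moment recursion, and found that a hybrid network containing a voter is at least as slow as either pure model. For symmetric averager-voter networks with $m$ voters, they proved that $T\ge n^2/m-1$. No upper bound was given, which leaves open how large the penalty for mixing update rules can be.

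In this paper, the question is answered for equal-neighbor networks with self-weight $1/2$. The largest consensus time with $m\ge1$ voters and $r=n-m$ other agents is shown to have order
\begin{equation}\label{eq:Phi}
\Phi(n,m)=n^3+r^4\,\frac{\ln(2n/m)}{\ln(2n/r)},
\end{equation}
where the second term is $0$ if $r=0$. Thus the cubic bound of the pure models survives exactly when $r=O(n^{3/4}\ln^{1/4}n)$, and a network of $99\%$ voters may need quartic time. For $m=o(n)$, the first two terms of the worst case are found with their constants. One averager among copiers and voters is shown to achieve (\ref{eq:Phi}) to within the factor $\ln(2n/m)$. Finally, on regular graphs, the bound of \cite{XR} can be exceeded by a factor of order $m\ln(2n/m)$, and by no more.

We note the earlier work on which the analysis draws. The passage from opinions to pairs of random walks is classical \cite{HP,AF}, and the lollipop graph is familiar as the maximizer of hitting times \cite{BW}. Logarithmic resistance bounds for Cartesian products of graphs appear in \cite{Jon,Abd}, and sharp-order bounds on return probabilities in \cite{OP}. For one voter and no copiers, an $O(n^4\ln n)$ bound follows readily from such estimates, although we have not seen it stated. To our knowledge, the dependence on $m$, the sharp constants and the results on copiers are new.

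\section{Model and Consensus Time: Formulation}

A network of $n\ge2$ agents is considered, with an ergodic row-stochastic {\em network matrix} $G=[g_{ij}]$. Agent $i$ has opinion $x_i[k]\in[0,1]$ at time $k$, and the initial opinions are arbitrary. Given the current opinions, the agents update independently, according to their types \cite{XR}:

1) Each of the $m_a$ {\em averagers} sets $x_i[k+1]=\sum_jg_{ij}x_j[k]$.

2) Each of the $m_c$ {\em copiers} sets $x_i[k+1]=x_j[k]$ with probability $g_{ij}$.

3) Each of the $m$ {\em voters} sets $x_i[k+1]=1$ with probability $\sum_jg_{ij}x_j[k]$, and $x_i[k+1]=0$ otherwise.

The voter set $\cS$ is assumed nonempty throughout, and $r=m_a+m_c$. The stationary distribution of $G$ is denoted by $p$.

The network is called {\em equal-neighbor} if it is built on a connected simple undirected graph with degrees $d_i$, with $g_{ii}=1/2$ and $g_{ij}=1/(2d_i)$ for adjacent $i,j$. The diameter of the graph is denoted by $D$, and $\vol=\sum_id_i\le n^2$, so that $p_i=d_i/\vol$. Some such convention is needed, since small weights make any network arbitrarily slow.

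The second moments are described by a {\em pair walk} $Z_t=(X_t,Y_t)$ with transition matrix $Q$. Its two coordinates step independently according to $G$, except that they take one common step whenever they are at the same copier. Let $\Delta=\{(v,v):v\in\cS\}$, let $\sigma$ be the first time $t\ge0$ with $Z_t\in\Delta$, and let $G_2$ be $Q$ with the rows in $\Delta$ set to zero. This is the matrix $G_2$ of \cite{XR}. The update rules show that
\[
F_k(i,j)=E\big(x_i[k]+x_j[k]-2x_i[k]x_j[k]\big)
\]
obeys $F_{k+1}=G_2F_k$. Also, $(G_2^k{\bf 1})(z)=P_z(\sigma\ge k)$. By ergodicity $\Delta$ can be reached from every state, so the spectral radius $\lambda_s$ of $G_2$ is less than $1$. It is the subdominant eigenvalue studied in \cite{XR}.

\begin{definition}
The {\em consensus time} is $T=1/(1-\lambda_s)$. Its maximum over all equal-neighbor networks with $m_a$ averagers, $m_c$ copiers and $m$ voters is denoted by $T^*(m_a,m_c,m)$.
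\end{definition}

The quantity $h=\|(I-G_2)^{-1}\|_\infty=1+\max_zE_z\sigma$ is also used. If $\lambda_2$ is the subdominant eigenvalue of $G$, then
\begin{equation}\label{eq:basic}
\frac1{1-|\lambda_2|}\le T\le h .
\end{equation}
The first inequality is from \cite{XR}: if $G\phi=\lambda_2\phi$, then $\phi(i)-\phi(j)$ is an eigenfunction of $G_2$ for $\lambda_2$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\ln^+=\max(\ln,0)$.

\section{Statistical Analysis and Comparison of Agent Types}

Let us first relate $T$ to the opinions themselves. The average $\bar x[k]=\sum_ip_ix_i[k]$ is a bounded martingale, with a limit $x_\infty$. Since $2E(\bar x[k](1-\bar x[k]))=\sum p_ip_jF_k(i,j)\to0$, the limit is $0$ or $1$. Let $\eta_k$ be the maximum of $E((x_i[k]-x_\infty)^2)$ over agents and initial opinions. The {\em mean-square consensus time} $t(\epsilon)$ is the first time from which $\eta_k\le\epsilon$ always holds.

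\begin{lemma}\label{lem:ms}
For an equal-neighbor network and $0<\epsilon\le1/32$,
\[
c\,T\ln(1/\epsilon)\le t(\epsilon)\le C\,h\ln(1/\epsilon).
\]
\end{lemma}

\begin{pf}
As $x_\infty$ is binary with conditional mean $\bar x[k]$, and $F_0\le1$,
\[
\eta_k\le\max E|x_i[k]-x_\infty|=\max\sum_jp_jF_k(i,j)\le\|G_2^k\|_\infty .
\]
The last norm is nonincreasing and submultiplicative. By Markov's inequality it is at most $1/e$ at $k=\lceil eh\rceil$, which gives the upper bound.

For the lower bound, start all opinions at $1/2$, so that $F_k=\frac12G_2^k{\bf 1}$. For $a,b\in[0,1]$ and $y\in\{0,1\}$ we have $a+b-2ab\le|a-y|+|b-y|$. Hence $\frac12\lambda_s^k\le\max F_k\le2\sqrt{\eta_k}$. The diagonal entries of $G_2$ at pairs $i\ne j$ equal $1/4$, so $\lambda_s\ge1/4$ and $\ln(1/\lambda_s)\le2/T$. Thus $\eta_k\ge e^{-4k/T}/16$.
\end{pf}

Copiers are the main obstacle to a spectral analysis, because they make the pair walk irreversible. The matrices $G_2$ obtained with a copier and with an averager in the same position are not entrywise comparable. Nevertheless, the consensus times are ordered.

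\begin{theorem}\label{th:mono}
Let $G$ be any ergodic network matrix, and let a voter be present. Turning an averager into a copier, or any agent into a voter, increases neither $T$ nor $h$.
\end{theorem}

\begin{pf}
Creating a voter sets a row of $G_2$ to zero, so only the first change needs proof.

Regard functions of pairs as $n\times n$ matrices. Let $B_1,B_2,\dots$ be independent random stochastic matrices with independent rows. Row $i$ is ${\bf e}_l^T$ with probability $g_{il}$ if $i$ is a copier, and is row $i$ of $G$ otherwise. Then $QF=E(B_1FB_1^T)$. Moreover, the pair walk can be realized as two walks that are independent given these matrices and use $B_t$ at step $t$.

Fix $i,j$, and put $y={\bf e}_i-{\bf e}_j$ and $y_N^T=y^TB_1\cdots B_N$. Then $y^T(Q^NF)y=E(y_N^TFy_N)$. By the coupling inequality, $\|y_N\|_1$ is at most twice the conditional probability that the two walks have not met by time $N$. Therefore
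\begin{equation}\label{eq:coup}
E\|y_N\|_1^2\le4P_{(i,j)}(\sigma\ge N).
\end{equation}

Let $\theta>\lambda_s$, let $J$ be the all-ones matrix, and set $H=\sum_{k\ge0}\theta^{-k-1}G_2^kJ>0$. Then
\[
\theta H=J+G_2H=J+QH-U,
\]
where $U$ is the nonnegative diagonal matrix that agrees with $QH$ on $\Delta$ and vanishes elsewhere. Iterating, and using $QJ=J$,
\[
H=\sum_{k<N}\theta^{-k-1}(J-Q^kU)+\theta^{-N}Q^NH .
\]
Here $y^TJy=0$ and $y^T(Q^kU)y\ge0$. Also, $\theta^{-N}y^T(Q^NH)y\to0$ by (\ref{eq:coup}), because $\theta>\lambda_s$. Hence $y^THy\le0$, that is,
\[
H(i,i)+H(j,j)\le H(i,j)+H(j,i).
\]
Multiplying by $g_{li}g_{lj}/2$ and summing over $i,j$ gives
\[
\sum_ig_{li}H(i,i)\le\sum_{i,j}g_{li}g_{lj}H(i,j).
\]
So if the averager $l$ becomes a copier, the new matrix $G_2'$ satisfies $G_2'H\le G_2H=\theta H-J$. Since $H>0$, the spectral radius of $G_2'$ is at most $\theta$, and we let $\theta$ decrease to $\lambda_s$. The choice $\theta=1$ gives $H\ge\sum_k(G_2')^kJ$, which is the claim for $h$.
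\end{pf}

\section{Upper Bounds on the Consensus Time}

From here on, all networks are equal-neighbor. The matrix $G$ is then self-adjoint for $\langle f,g\rangle=\sum_id_if_ig_i$. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, with orthonormal eigenvectors $\phi_l$. Define
\[
\cD(f)=\sum_{i\sim j}(f_i-f_j)^2=2\langle f,(I-G)f\rangle,
\]
where each edge is counted once. The Cauchy--Schwarz inequality along a shortest path gives
\begin{equation}\label{eq:path}
(f_i-f_j)^2\le\dist(i,j)\,\cD(f).
\end{equation}
We also need the kernel
\[
\kappa_t(i,j)=\frac{G^t(i,j)}{d_j}-\frac1\vol=\sum_{l\ge2}\lambda_l^t\phi_l(i)\phi_l(j),
\]
and its generating function $R_v(z)=\sum_{t\ge0}z^t\kappa_t(v,v)$.

\begin{lemma}\label{lem:res}
For every vertex $v$ and $0\le z\le1$,
\[
R_v(z)\le\min\{(1-z)^{-1/2},\,2D\}.
\]
\end{lemma}

\begin{pf}
By the spectral expansion, $R_v(z)$ is the maximum of $f_v^2/q_z(f)$ over nonzero $f\perp{\bf 1}$, where $q_z(f)=(1-z)\|f\|^2+\frac z2\cD(f)$. We may take $f_v>0$, and then $f_u<0$ for some $u$. By (\ref{eq:path}), $R_v(z)\le R_v(1)\le2D$. Next, for $g=\max(f,0)$,
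\begin{align*}
q_z(f)\ge q_z(g)&=\sum_{i\sim j}\Big[\tfrac{1-z}2(g_i+g_j)^2+\tfrac12(g_i-g_j)^2\Big]\\
&\ge\sqrt{1-z}\,\sum_{i\sim j}|g_i^2-g_j^2|\ge\sqrt{1-z}\,f_v^2,
\end{align*}
by telescoping along a path from $v$ to $u$.
\end{pf}

The sequence $\kappa_t(v,v)$ is nonnegative and nonincreasing, so $(t+1)z^t\kappa_t(v,v)\le R_v(z)$. The choices $z=t/(t+1)$ and $z=1$ give
\begin{equation}\label{eq:kappa}
\kappa_t(v,v)\le\min\Big\{\frac e{\sqrt{t+1}},\frac{2D}{t+1}\Big\}.
\end{equation}
Since $\kappa_t(i,j)^2\le\kappa_t(i,i)\kappa_t(j,j)$, we also have $\sum_t|\kappa_t(i,j)|\le2D$. Consequently, for $N\ge2n^3$,
\begin{equation}\label{eq:mix}
G^N(i,j)\le2p_j,\qquad\frac1N\sum_{t<N}G^t(i,j)\le2p_j .
\end{equation}
Finally, $1/(1-\lambda_2)\le\sum_vd_vR_v(1)\le2D\,\vol$.

Suppose now that there are no copiers. Then $Q=G\otimes G$ is self-adjoint for the weights $d_id_j$. Writing $\cE(f)=\langle f,(I-Q)f\rangle$, Rayleigh's principle gives
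\begin{equation}\label{eq:var}
T=\max\{\|f\|^2/\cE(f):\ f\ne0,\ f=0\text{ on }\Delta\}.
\end{equation}
Put $\cE_1(f)=\frac12\sum_jd_j\cD(f(\cdot,j))$ and $\cE_2(f)=\frac12\sum_id_i\cD(f(i,\cdot))$. For $a,b\in[0,1]$, the number $1-ab$ lies between the maximum and the sum of $1-a$ and $1-b$. Hence
\begin{equation}\label{eq:forms}
\max(\cE_1,\cE_2)\le\cE\le\cE_1+\cE_2 .
\end{equation}
Self-adjointness also gives $P_{p\otimes p}(\sigma\ge k)\le\lambda_s^{k-1}$ for $k\ge1$. By (\ref{eq:mix}), the law of $Z_{2n^3}$ is at most $4\,p\otimes p$. So, without copiers,
\begin{equation}\label{eq:h}
h\le1+2n^3+4T .
\end{equation}

Two upper bounds are developed. The first is sharp when voters are scarce.

\begin{theorem}\label{th:few}
Every equal-neighbor network with $m\ge1$ voters satisfies
\[
T\le\vol^2\Big(\frac2\pi\ln^+\frac Dm+16\Big).
\]
\end{theorem}

\begin{pf}
By Theorem \ref{th:mono}, we may assume that there are no copiers. Let $f$ vanish on $\Delta$, and let $\bar f$ be its mean under $p\otimes p$. Expand $f-\bar f$ in the basis $\phi_l\otimes\phi_{l'}$, and average the expansion over $\Delta$. The Cauchy--Schwarz inequality gives
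\begin{align*}
\bar f^2&\le\cE(f)\sum_{(l,l')\ne(1,1)}\frac{\big(m^{-1}\sum_{v\in\cS}\phi_l(v)\phi_{l'}(v)\big)^2}{1-\lambda_l\lambda_{l'}}\\
&=\frac{\cE(f)}{m^2}\sum_{t\ge0}\sum_{u,v\in\cS}\Big[\kappa_t(u,v)^2+\frac{2\kappa_t(u,v)}\vol\Big].
\end{align*}
Also $\|f\|^2\le\vol^2\bar f^2+\cE(f)/(1-\lambda_2)$. With $s_t=m^{-2}\sum_{u,v\in\cS}\kappa_t(u,v)^2$, it follows that
\begin{equation}\label{eq:energy}
T\le\vol^2\sum_{t\ge0}s_t+6D\,\vol .
\end{equation}
From $\sum_jd_j\kappa_t(u,j)^2=\kappa_{2t}(u,u)$ and from $\kappa_t(u,v)^2\le\kappa_t(u,u)\kappa_t(v,v)$, respectively,
\begin{equation}\label{eq:st}
s_t\le\frac{\max_v\kappa_{2t}(v,v)}{m\,d_{\min}},\qquad s_t\le\frac1m\sum_{v\in\cS}\kappa_t(v,v)^2 .
\end{equation}
Let $M=m^2$. The first of these bounds and (\ref{eq:kappa}) give $\sum_{t<M}s_t\le2e$.

For the remaining terms, fix $v$ and write $a_t=\kappa_t(v,v)$. The pointwise bound (\ref{eq:kappa}) would lose the constant, so Lemma \ref{lem:res} is applied to each factor of $a_t^2$ in turn. Write $(1-z)^{-1/2}=\sum_t\beta_tz^t$, where
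\[
\beta_t=\frac1\pi\int_0^1\frac{z^{t-1/2}}{\sqrt{1-z}}\,dz=\binom{2t}t4^{-t}\le\frac1{\sqrt{t+1}} .
\]
Since $a_t$ is nonincreasing,
\begin{align*}
\sum_{t\ge M}a_t^2&\le\sum_{t\ge0}a_ta_{t+M}=\sum_{l\ge2}\phi_l(v)^2\lambda_l^MR_v(\lambda_l)\\
&\le\sum_{t\ge0}\beta_ta_{t+M}\le a_M\sum_{t<M}\beta_t+\sum_{t\ge0}\beta_{t+M}a_t .
\end{align*}
The first term on the right is at most $2e$. The second equals $\frac1\pi\int_0^1z^{M-1/2}(1-z)^{-1/2}R_v(z)\,dz$. With $s=1-z$, Lemma \ref{lem:res} bounds it by
\[
\frac1\pi\int_0^1e^{-Ms/2}\min\{s^{-1},2Ds^{-1/2}\}\,ds .
\]
The range $s\le D^{-2}$ contributes at most $4$ to this integral, and the range $s\ge1/M$ at most $2$. The rest contributes at most $2\ln^+(D/m)$. Since $2D\le\vol$ and $4e+6/\pi+3<16$, the theorem follows from (\ref{eq:energy}).
\end{pf}

The second bound is sharp when most agents are voters.

\begin{theorem}\label{th:many}
Every equal-neighbor network with $m\ge1$ voters and $r$ other agents satisfies
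\[
T\le25n^3+\frac{8r^4}{\ln(n/r)},
\]
where the last term is $0$ if $r=0$.
\end{theorem}

\begin{pf}
Again assume that there are no copiers. Let $f$ vanish on $\Delta$, and write $\cE=\cE(f)$. Let $w_i$ be the degree of $i$ in the subgraph induced by the non-voters, with $w_i=0$ on $\cS$. Put $W=\sum_iw_i\le r^2$.

For any vector $g$, we have $\sum_id_ig_i^2=\sum_{i\sim j}(g_i^2+g_j^2)$. On each edge $\{v,j\}$ with a voter endpoint $v$, use $g_j^2\le2g_v^2+2(g_j-g_v)^2$. This gives
\begin{equation}\label{eq:split}
\sum_id_ig_i^2\le\sum_iw_ig_i^2+3\sum_{v\in\cS}d_vg_v^2+2\cD(g).
\end{equation}
For $v\in\cS$, (\ref{eq:path}) gives $f(v,j)^2\le n\cD(f(v,\cdot))$. So by (\ref{eq:forms}),
\[
\sum_{v\in\cS}\sum_jd_vd_jf(v,j)^2\le2n^3\cE,
\]
and likewise with the coordinates exchanged. Applying (\ref{eq:split}) in each coordinate in turn, and using $w_i\le d_i$, we obtain
\begin{equation}\label{eq:core}
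\|f\|^2\le\sum_{i,j}w_iw_jf(i,j)^2+(12n^3+8)\cE .
\end{equation}

If $W=0$ we are done. Otherwise, since $\sum_iw_i\cD(f(i,\cdot))\le2\cE$, some non-voter $o$ has $\cD(f(o,\cdot))\le2\cE/W$. Next, $f(v,v)=0$ and (\ref{eq:path}) give
\[
\sum_{v\in\cS}\frac{f(o,v)^2}{\dist(o,v)}\le\sum_{v\in\cS}\cD(f(\cdot,v))\le2\cE .
\]
A shortest path from $o$ to its $k$th nearest voter contains at most $r$ non-voters and $k$ voters, so its length is at most $r+k-1$. Hence $\sum_{v\in\cS}1/\dist(o,v)\ge\ln(n/r)$, and some voter $v$ has $f(o,v)^2\le2\cE/\ln(n/r)$. Two more applications of (\ref{eq:path}) give, for all $i,j$,
\begin{align*}
f(o,j)^2&\le4\cE/\ln(n/r)+4n\cE/W,\\
f(i,j)^2&\le2f(o,j)^2+2n\cD(f(\cdot,j)).
\end{align*}
The double sum in (\ref{eq:core}) is therefore at most $(8W^2/\ln(n/r)+12nW)\cE$. The claim follows from (\ref{eq:var}).
\end{pf}

\section{Slow Networks and the Worst Case}

Networks that attain the bounds are now constructed. The first construction shows that Theorem \ref{th:few} is sharp, up to the additive constant $16$, whenever the voters sit at the end of a pendant path whose length is comparable to the diameter.

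\begin{theorem}\label{th:pendant}
Suppose that the graph contains a pendant path of $\ell$ vertices, that the $m\le\ell$ vertices nearest its tip are the voters, and that all other agents are averagers. Then
\[
T\ge\vol^2\Big(\frac2\pi\ln\frac\ell m-C\Big).
\]
\end{theorem}

\begin{pf}
Label the path $0,\dots,\ell-1$ from the tip, and give every other vertex the label $\ell$. We may assume that $\Lambda=\ln(\ell/2m)$ exceeds any given absolute constant. For a pair of labels $z=(i,j)$ with Euclidean norm $|z|$, set
\begin{equation}\label{eq:test}
f(z)=\min\{\Lambda,\ \ln^+(|z|/2m)\}.
\end{equation}
This function vanishes on $\Delta$, and equals $\Lambda$ if either label is $\ell$. Degrees on the path are at most $2$. So by (\ref{eq:forms}), $\cE(f)$ is at most the sum, over $0\le i,j<\ell$, of the squares of the two forward differences of $f$.

These differences vanish unless $2m-1<|z|<\ell$. In that range,
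\[
0\le f(i+1,j)-f(i,j)\le\tfrac12\ln\Big(1+\frac{2i+1}{|z|^2}\Big)\le\frac{i+1/2}{|z|^2},
\]
and similarly in $j$. The two squares thus total at most $|z|^{-2}+3|z|^{-3}$. The quarter disc of radius $s\ge1$ contains $\pi s^2/4+O(s)$ lattice points, so partial summation gives $\cE(f)\le\frac\pi2\Lambda+C$.

On the other hand, since $\vol\ge2\ell$,
\[
\Lambda-\bar f\le\frac4{\vol^2}\sum_{|z|<\ell}\ln\frac\ell{\max(|z|,1)}\le\frac{C\ell^2}{\vol^2}\le C .
\]
Hence $\|f\|^2\ge\vol^2(\Lambda-C)^2$, and (\ref{eq:var}) completes the proof.
\end{pf}

The second construction has only one averager. Let $q=\lceil r/2\rceil$ and $b=\lfloor r/2\rfloor$. Take a clique $K$ on $q$ vertices, one of which is labeled $0$, and attach to vertex $0$ a path $1,2,\dots,b+m$. Vertex $0$ is the averager, the last $m$ vertices of the path are voters, and all other agents are copiers. The idea is that two walks can leave the clique only through the averager, which splits them, so that they are rarely on the path at the same time.

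\begin{theorem}\label{th:one}
There is an absolute constant $c_0>0$ such that, if $N=\lfloor c_0r^4/\ln(2n/r)\rfloor$ is at least $2n^3$, then this network has $T\ge N$.
\end{theorem}

\begin{pf}
The hypothesis gives $r^4\ge n^3/c_0$. So for small $c_0$ we have $b\ge2$ and $\vol\ge q(q-1)\ge32n$. The constants $C$ below do not depend on $c_0$.

For $j\ge1$, let $\psi(j)$ be the probability that the pair walk from $(1,j)$ reaches $\Delta$ before either coordinate visits $0$. We first claim that
\begin{equation}\label{eq:psi}
\psi(j)\le7/(b+j).
\end{equation}
Each coordinate is a $G$-walk with respect to the joint history. As $X$ must reach $b+1$ before $0$, gambler's ruin gives $\psi(j)\le1/b$.

For $j\ge2$, put $s=\lfloor j/2\rfloor$, and let $\tau$ be the first time that $X\in\{0,s\}$. Then $P(X_\tau=s)=1/s$ and $E\tau=2(s-1)$. The process $\max(j-Y_t,0)^2-t/2$ is a supermartingale until $Y$ reaches $s$. So $Y$ reaches $s$ by time $\tau$ with probability at most $(s-1)/(j-s)^2\le1/s$. If neither event occurs, then $X<s<Y$ until $X$ visits $0$. Hence $\psi(j)\le2/s\le6/j$, and $\psi(1)\le6$ is trivial. Adding $b\psi(j)\le1$ and $j\psi(j)\le6$ proves (\ref{eq:psi}).

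Define $\omega(j)=1/(b+j)$ on the path and $\omega=0$ on $K$. Then $G\omega\le\min\{\frac32\omega,1/b\}$ on the path, $(G\omega)(0)\le1/(2qb)$, and $G\omega=0$ on the rest of $K$.

Start the pair walk anywhere in $K\times K$, and let $\nu(z)=\frac1N\sum_{t<N}P(Z_t=z)$. By (\ref{eq:mix}), both marginals of $\nu$ are at most $2p$. Let us bound $A=\sum_{j\ge1}\nu(0,j)\omega(j)$. The walk does not start at $(0,j)$, so $\nu(0,j)\le(\nu Q)(0,j)$. Also, the entry of $Q$ from $(i',j')$ to $(0,j)$ is at most $g_{i'0}g_{j'j}$, since $j\ne0$. Thus
\[
A\le\sum_{i',j'}\nu(i',j')\,g_{i'0}\,(G\omega)(j').
\]
The nonzero terms fall into four groups:
\begin{itemize}
\item Those with $j'=0$ total at most $1/(2b\,\vol)$.
\item Those with $j'\ge1$ and $i'=0$ total at most $\frac34A$.
\item Those with $j'\ge1$ and $i'=1$ total at most $1/(b\,\vol)$.
\item Those with $j'\ge1$ and $i'\in K\setminus\{0\}$ total at most $\frac3{(q-1)\vol}\sum_j\omega(j)$, where $\sum_j\omega(j)\le\ln(n/b)$.
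\end{itemize}
It follows that $A\le Cr^{-3}\ln(2n/r)$. The same bound holds for $A'=\sum_{j\ge1}\nu(j,0)\omega(j)$.

Call a step an {\em entry} if both coordinates are on the path after it, but not before it. An entry starts from $(0,0)$, $(0,j)$ or $(j,0)$. From $(0,0)$ it has probability $1/(4q^2)$, because $0$ is an averager. If $\sigma\le N$, then some entry among the first $N$ steps is followed by a visit to $\Delta$ before either coordinate returns to $0$. By (\ref{eq:psi}), and since $\nu(0,0)\le2p_0\le2/(q-1)$,
\begin{align*}
P(\sigma\le N)&\le N\Big[\frac{7\nu(0,0)}{4q^2b}+\frac{21}{4q}(A+A')\Big]\\
&\le CNr^{-4}\ln(2n/r).
\end{align*}
This is at most $1/4$ for small $c_0$. By (\ref{eq:mix}), $P(Z_N\notin K\times K)\le8n/\vol\le1/4$. Therefore $G_2^N{\bf 1}_{K\times K}\ge\frac12{\bf 1}_{K\times K}$, so that $\lambda_s^N\ge1/2$ and $T\ge N$.
\end{pf}

The bounds and constructions together determine the worst case.

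\begin{theorem}\label{th:main}
Let $m\ge1$, $r=m_a+m_c$ and $n=m+r\ge2$. The following hold, with absolute implied constants.

(a) $T^*(m_a,m_c,m)=O(\Phi(n,m))$ for every split of the non-voters, and $T^*(r,0,m)=\Theta(\Phi(n,m))$.

(b) If $m\le n/3$ and $L=\ln(n/m)$, then
\[
T^*(r,0,m)=\frac2\pi n^4\big(L-\ln L+O(1)\big).
\]

(c) $T^*(0,r,m)=\Theta(n^3)$, whereas for every $m_a\ge1$,
\[
T^*(m_a,m_c,m)\ge c\Big(n^3+\frac{r^4}{\ln(2n/r)}\Big).
\]

Parts (a) and (c) also hold for the worst case of $t(\epsilon)/\ln(1/\epsilon)$, uniformly in $0<\epsilon\le1/32$.
\end{theorem}

\begin{pf}
We begin with (c). For $n\ge6$, join two cliques of size $\lfloor n/3\rfloor$ by a path through the remaining vertices. The function that equals $\pm1$ on the cliques and is linear along the path has mean zero, $\cD=O(1/n)$, and squared norm at least $cn^2$. By (\ref{eq:basic}), $T\ge cn^3$ on this graph for any assignment of types. For $n<6$, use $T\ge1$.

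If there are no averagers, the two walks stay together from their first meeting until they reach a voter. The expected meeting time of two lazy walks is $O(n^3)$ on any connected graph \cite[Theorem 1.5]{KMS}, and so is the expected hitting time of a vertex \cite{AF}. Hence $T\le h=O(n^3)$.

If $m_a\ge1$, take the network of Theorem \ref{th:one} and turn $m_a-1$ copiers into averagers. By Theorem \ref{th:mono}, $T$ does not decrease. If the hypothesis of Theorem \ref{th:one} fails, then $r^4/\ln(2n/r)=O(n^3)$, and the cubic bound suffices.

For (b), note that a shortest path of length $D$ has no chords, and that every other vertex has at most three neighbors on it. So $\vol\le(n-D)^2+6n$. With $\delta=D/n$, this gives $\vol^2\le(1-\delta)n^4+Cn^3$. Theorem \ref{th:few} then yields
\[
T\le\frac2\pi n^4(1-\delta)\max(L+\ln\delta,0)+Cn^4 .
\]
The upper bound follows from $L-\ln L>0$ and
\begin{align*}
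(1-\delta)(L+\ln\delta)&=L-\ln L+[\ln(\delta L)-\delta L]-\delta\ln\delta\\
&\le L-\ln L-1+1/e .
\end{align*}
For the lower bound we may assume that $L$ is large. Attach a path of $\ell=\lfloor n/L\rfloor\ge m$ vertices to a clique on the other $n-\ell$. Then $\vol^2\ge n^4(1-C/L)$ and $\ln(\ell/m)=L-\ln L+O(1)$, so Theorem \ref{th:pendant} applies.

The upper bound in (a) is Theorem \ref{th:few} if $r>n/2$, and Theorem \ref{th:many} if $r\le n/2$. The lower bound follows from (b) if $n/m$ exceeds a suitable absolute constant, and from (c) otherwise.

For the last assertion, Theorem \ref{th:mono} and (\ref{eq:h}) give $h=O(\Phi(n,m))$ for every network, and $h=O(n^3)$ was shown above when $m_a=0$. Now apply Lemma \ref{lem:ms}.
\end{pf}

Two remarks about the result are in order.

\noindent{\em Remark 1:} Take $m=1$ and $n$ large in Theorem \ref{th:one}. The consensus time is at least $cn^4$, and it falls to $O(n^3)$ if the lone averager is replaced by a copier. Thus the update rule of a single agent can change the consensus time by a factor of order $n$.

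\noindent{\em Remark 2:} If voters make up at least a fixed fraction of the agents, Theorem \ref{th:main} gives the order of $T^*$ for every mixture of types. If $m=o(n)$ and the numbers of averagers and copiers are both prescribed and positive, it locates $T^*$ only to within the factor $\ln(2n/m)$. We do not know how many averagers are needed to produce this logarithm.

Finally, let us return to regular graphs, where $G$ is symmetric and the bound $T\ge n^2/m-1$ of \cite{XR} applies to averager-voter networks. That bound is asserted in \cite{XR} to be tight when the graph is regular and no two voters are adjacent. The next result shows that a further hypothesis is needed, and measures the largest possible gap.

\begin{corollary}
Every regular equal-neighbor network with $m\ge1$ voters has $T\le n^2(200\ln(n/m)+74)$. Conversely, for $m\le n/2$, a ring of averagers and $m$ pairwise non-adjacent voters can have $T\ge cn^2\ln(2n/m)$.
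\end{corollary}

\begin{pf}
Let the degree be $d$. By Theorem \ref{th:mono}, assume that there are no copiers. It is known that $\kappa_t(v,v)\le10/(d\sqrt{t+1})$ and $D\le3n/d$ \cite[Theorem 2 and Fact 1]{OP}. Insert the former into the first bound of (\ref{eq:st}) for $t<m^2$, and into the second for $m^2\le t<n^2$. For $t\ge n^2$, use $\kappa_t(v,v)\le2D/(t+1)$. This gives
\[
\sum_ts_t\le d^{-2}\big(20+200\ln(n/m)+36\big),
\]
and the upper bound follows from (\ref{eq:energy}).

On the ring $\mathbb Z_n$, place the voters at $-(m-1),-(m-3),\dots,m-1$. Label each vertex by its distance from $0$, and use the test function (\ref{eq:test}) with $\ell=\lfloor n/2\rfloor$. Each label is carried by at most two vertices, so the bounds on $\cE(f)$ and $\Lambda-\bar f$ in Theorem \ref{th:pendant} grow by at most a factor $4$. Hence $T\ge cn^2\ln(n/m)$ when $n/m$ exceeds an absolute constant. Otherwise, (\ref{eq:basic}) gives $T\ge1/\sin^2(\pi/n)\ge n^2/\pi^2$.
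\end{pf}

\end{document}
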